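# Non-Existence of Optimal Parameters for Neural ODEs of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract:** Turnpike theorems for neural ordinary differential equations describe the minimizers of a training problem with weight decay. We ask whether such minimizers always exist once the network is wide enough. The answer is no. For the activation function tanh, in every dimension and for every number $N\ge 4$ of samples, we construct an open set of data for which the training problem has no solution at any width. The same set works for all depths above a prescribed bound, and the infimum depends on neither width nor depth. An optimal network would have to use two kinds of neurons in a proportion that varies continuously with the layer, which finitely many neurons cannot do. We also prove that a solution always exists for one sample. For the logistic function we give two samples for which a solution exists if and only if the width is even.

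**Keywords:** ResNet; neural ODE; weight decay; existence of optimal controls; singular arc; finite-time turnpike property

## 1. Introduction

Let $N$ samples in $\mathbb R^d$ be transported by one neural ODE of width $p$:

$$\mathbf S\ \begin{cases} X(0)=X_0\in\mathbb R^{dN},\\ x_j'(t)=\sum_{i=1}^p\sigma\big(a_i(t)^\top x_j(t)+b_i(t)\big)\,w_i(t),\qquad j\in\{1,\dots,N\}.\end{cases}$$

Here $X=(x_1,\dots,x_N)$, and $\sigma$ is $\tanh$ or the logistic function $1/(1+\exp(-z))$. Time plays the role of depth. The control $u=(W,A,b)\in L^2(0,T)$ collects the $w_i,a_i\in\mathbb R^d$ and $b_i\in\mathbb R$. We write $\theta_i=(a_i,b_i)$ and $\hat x=(x,1)$. The Euclidean norm is $\|\cdot\|$ and the $\ell^1$-norm is $|\cdot|$.

For targets $X_T\in\mathbb R^{dN}$, a time $t_0\in(0,T)$ and a weight $\gamma>0$, put

$$Q(u)=\int_{t_0}^T|X(t)-X_T|+|X'(t)|\,dt,\qquad R(u)=\frac12\int_0^T\|u(t)\|^2\,dt .$$

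The training problem is

$$\mathbf P(T,\gamma):\quad \min_u J(u),\qquad J=\gamma\,Q+R .$$

Gugat [1] introduced it for $N=1$ to study the finite-time turnpike property: for large $\gamma$, optimal states equal $X_T$ on $[t_0,T]$. He treats existence for fixed $A$, and expects that further regularization is needed when $A$ is trained. For a related architecture, existence under $L^2$-regularization is recorded as unknown in [2, Remark 1].

We ask how solvability depends on the width. **Does $\mathbf P(T,\gamma)$ have a solution if $p$ is sufficiently large?** There is good reason to expect this. For a positively homogeneous activation, a neuron can be rescaled to supply any fraction of its vector field at the same fraction of its cost. By Carathéodory's theorem, the set of velocity–cost pairs is then convex for $p\ge dN+1$. For a sigmoid, this set divided by $p$ approaches a convex set as $p\to\infty$.

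Nevertheless, Theorem 1 shows that for tanh no width suffices on an open set of data. This also holds for the usual terminal least-squares loss. Theorem 2 shows that the one-sample problem of [1] is solvable without further regularization. Theorem 3 shows that for two samples solvability can depend on the parity of $p$.

Earlier existence theorems penalize time derivatives of the parameters [2,3], require a large regularization weight [4], or assume dynamics that are linear in the parameters [5]. Without regularization, best approximations by shallow networks can fail to exist because weights diverge [6]. In Theorem 1 there are uniformly bounded minimizing sequences, so the cause is different. We know of no earlier non-existence result for $\mathbf S$ with weight decay.

Several of our tools are known. The passage from weight decay to products of norms is used in [7]. Distances defined by flows of neural networks are studied in [8,9]. Lemma 3 adapts the Hamiltonian method for the optimality and stability of singular arcs, see [10,11], to neurons that vary continuously. The mechanism of Theorem 3 is that of the classical zigzag examples of Bolza and Young [12].

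## 2. Non-Existence of Solutions for All Widths

In this section $\sigma=\tanh$. The number $D(X_0,X_T)$ in our main result is a distance, defined below, that depends only on the data.

**Theorem 1.** *Let $d\ge1$, $N\ge4$ and $\tau>0$. There are a nonempty open set $\mathcal O\subset\mathbb R^{dN}\times\mathbb R^{dN}$ and a constant $C$ with the following properties. Let $(X_0,X_T)\in\mathcal O$, $p\,t_0\ge\tau$ and $\gamma>C\big(1+\frac1{T-t_0}\big)$.*

1. *We have $\inf J=D(X_0,X_T)$, and $\mathbf P(T,\gamma)$ has no solution.*
2. *For every minimizing sequence, the states converge to $X_T$ uniformly on $[t_0,T]$, but no subsequence of the controls converges almost everywhere.*

*Moreover, for each $(X_0,X_T)\in\mathcal O$ there is $\gamma_1$ such that $\gamma\|X(T)-X_T\|^2+R(u)$ has no minimizer whenever $\gamma>\gamma_1$ and $pT\ge\tau$.*

For given $t_0$, the choice $\tau=t_0$ covers all widths $p\ge1$ at once.

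The proof uses an auxiliary minimum-time problem. For unit vectors $e\in\mathbb R^d$, $\omega\in\mathbb R^{d+1}$ and $\varsigma\ge0$, the *normalized neuron* $\kappa=(e,\omega,\varsigma)$ has the vector field

$$f_\kappa(X)=\big(e\,\sigma(\varsigma\,\omega^\top\hat x_j)/\varsigma\big)_{j=1}^N,$$

extended to $\varsigma=0$ by continuity. For $\varsigma>0$ we also write $\kappa=(e,\theta)$ with $\theta=\varsigma\omega$. We identify $(e,\omega,\varsigma)$ with $(-e,-\omega,\varsigma)$, which has the same field.

Let $B(X)$ be the closed convex hull of the vectors $f_\kappa(X)$. For a costate $\Lambda=(\lambda_1,\dots,\lambda_N)$, its support function is

$$H(X,\Lambda)=\sup_\kappa\Lambda^\top f_\kappa(X)=\sup_{\theta\ne0}\frac{\|\sum_j\lambda_j\,\sigma(\theta^\top\hat x_j)\|}{\|\theta\|}.$$

We call $\kappa$ *active* at $\zeta=(X,\Lambda)$ if it attains the supremum. A *path* is a solution of $X'\in B(X)$, and $D(X,Y)$ is the infimum of the durations of paths from $X$ to $Y$. Let $\Omega$ be the set of configurations of $N$ distinct points.

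**Lemma 1.** *On each compact ball in $\Omega$ we have $D(X,Y)\le C\|X-Y\|$ for some $C$, and any two distinct points of the ball are joined by a shortest path. Each such path has a lift $\zeta=(X,\Lambda)$ with*

$$H(\zeta)=1,\qquad \zeta'\in\operatorname{conv}\big\{(f_\kappa(X),-\partial_Xf_\kappa(X)^\top\Lambda):\ \kappa\text{ active at }\zeta\big\}.\tag{1}$$

*We call the solutions of (1) extremals. Over a compact subset of $\Omega$, extremals are uniformly bounded and uniformly Lipschitz, and their uniform limits are extremals.*

**Proof of Lemma 1.** Linear combinations of the functions $\sigma(\theta^\top\hat x)$ are dense in the continuous functions on compact sets [13]. Hence $H(X,\cdot)$ is a norm for $X\in\Omega$. Each $f_\kappa$ is 1-Lipschitz, so $H$ is continuous. On a compact subset of $\Omega$, the sets $B(X)$ therefore contain a fixed ball around $0$. Straight segments give the bound on $D$.

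Since $\|f_\kappa\|\le\sqrt N/\varsigma$, over such a subset all active neurons for $\Lambda\ne0$ lie in one compact set, and $B(X)$ is the convex hull of the fields from this set. Along paths we have $\|x_j'\|\le\|\hat x_j\|$ and $\|x_j'-x_l'\|\le\|x_j-x_l\|$. So paths of bounded duration that start in the ball stay in a compact subset of $\Omega$.

We can thus regard paths as trajectories of a control system with compact control set and convex velocity sets, whose controls are convex combinations of $dN+1$ neurons. Filippov's theorem gives a shortest path. Pontryagin's principle gives a nonzero costate that satisfies the inclusion in (1) with $H$ constant; see [14] for both theorems. We scale this positive constant to $1$, which also bounds $\Lambda$. Finally, the right-hand side of the inclusion is upper semicontinuous with compact convex values, so its solutions are closed under uniform limits [15]. □

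For a smooth function $g(X,\Lambda)$, let $\vec g=(\partial_\Lambda g,-\partial_Xg)$ be its Hamiltonian field. Vector fields act on functions by differentiation.

**Definition.** A point $\zeta_*=(X_*,\Lambda_*)$ with $X_*\in\Omega$ and $H(\zeta_*)=1$ is a *mixing point* if it has an open neighborhood $U$ with the following four properties.

**(a)** There are smooth maps $\kappa_k(\zeta)=(e_k,\vartheta_k)$ on $U$, $k\in\{1,2\}$, with $\|\vartheta_k\|$ bounded above and away from $0$. They are critical points of $\kappa\mapsto\Lambda^\top f_\kappa(X)$, every active neuron is one of them, and the vectors $f_k=f_{\kappa_k(\zeta)}(X)$ are linearly independent.

Put $H_k=\Lambda^\top f_k$. Then $H=\max(H_1,H_2)$ on $U$. Since $\kappa_k$ is critical, $\vec H_k$ is the vector in (1) that belongs to $\kappa_k$. Put

$$\phi=H_1-H_2,\qquad \psi=\vec H_2H_1=\vec H_1\phi=\vec H_2\phi .$$

**(b)** We have $\phi(\zeta_*)=\psi(\zeta_*)=0$, and $\vec H_1\psi>0>\vec H_2\psi$ on $U$.

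There are then unique smooth functions $\mu_1,\mu_2>0$ with sum $1$ such that $Z=\mu_1\vec H_1+\mu_2\vec H_2$ satisfies $Z\psi=0$. Put

$$\Gamma=\frac{\mu_1\|\vartheta_2\|^2}{\mu_2\|\vartheta_1\|^2}.$$

**(c)** We have $Z\Gamma\neq0$ on $U$.

Let $\bar\zeta(s)=(\bar X(s),\bar\Lambda(s))$ be the integral curve of $Z$ from $\zeta_*$, with samples $x_j(s)$. Along it put $V(s,x)=\sum_k\mu_ke_k\,\sigma(\vartheta_k^\top\hat x)/\|\vartheta_k\|$.

**(d)** On every short interval $[0,\ell]$, the only solution of $\eta_j'=-\partial_xV(s,x_j)^\top\eta_j$, $1\le j\le N$, with

$$\sum_j\eta_j\,\sigma(\vartheta_k^\top\hat x_j)=0,\qquad\sum_j(e_k^\top\eta_j)\,\sigma'(\vartheta_k^\top\hat x_j)\,\hat x_j=0\qquad(k=1,2)\tag{2}$$

is $\eta=0$.

We will see that $\Gamma$ is the ratio in which an optimal layer would have to contain the two kinds of neurons.

**Lemma 2.** *For all $d\ge1$ and $N\ge4$ there is a mixing point.*

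**Proof of Lemma 2.** In Steps 1–4 let $d=1$ and $N=4$. We use two narrow pairs of samples. Each of the two neurons will widen one pair while pushing the other pair away from the origin. For $k\in\{1,2\}$ and small $\varepsilon>0$, write

$$x_{k,\pm}=c_k\pm r_k,\qquad r_k=\varepsilon^3\exp(\rho_k),\qquad\lambda_{k,\pm}=\tfrac12(P_k\pm q_k/r_k).$$

The coordinates $\xi=(c,\rho,P,q)$ are canonical, since $\sum\lambda\,dx=\sum_k(P_k\,dc_k+q_k\,d\rho_k)$. Put $\nu_1=-P_2$, $\nu_2=P_1$, $\langle c\rangle=\sqrt{1+c^2}$ and $h=\langle1/3\rangle=\sqrt{10}/3$. We work near the point

$$\xi_0:\qquad c_2=-c_1=\tfrac13,\quad\rho_k=0,\quad q_k=h,\quad\nu_k=\tfrac{15}8h .$$

We have $H=\sup_{a\ge0}|F(a,b)|/\|(a,b)\|$, where

$$F(a,b)=\sum_j\lambda_j\sigma(ax_j+b)=\sum_k(P_k\bar\sigma_k+q_k\,a\,m_k).$$

Here $z_k=ac_k+b$, the number $\bar\sigma_k$ is the average of the two values $\sigma(z_k\pm ar_k)$, and $m_k$ is the mean of $\sigma'$ on $[z_k-ar_k,z_k+ar_k]$.

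*Step 1: Neurons of bounded slope.* At $\varepsilon=0$ and $\xi=\xi_0$, the function $F$ becomes $F_0=ahI$, where

$$I=\sigma'(b-y)+\sigma'(b+y)-\tfrac54\bar m,\qquad y=a/3,$$

and $\bar m$ is the mean of $\sigma'$ on $[b-y,b+y]$. We claim that for every $a_0>0$,

$$\sup_{0\le a\le a_0,\ (a,b)\neq0}|F_0(a,b)|/\|(a,b)\|<1.\tag{3}$$

The quotient vanishes for $a=0$ and tends to $0$ as $|b|\to\infty$. Its upper limit at the origin is $3h/4<1$. As $I$ is even in $b$, it suffices to prove $|I|<\langle b/a\rangle/h$ for $a>0$ and $b\ge0$.

Let $\Pi=\cosh(b-y)\cosh(b+y)\ge\cosh^2y$. Then $\bar m=\sinh(2y)/(2y\Pi)$ and $\sigma'(b-y)+\sigma'(b+y)\ge2/\Pi$. For $t=\tanh y$ we have $y\ge t+t^3/3$, so $t/y\le1-t^2/4$. Hence

$$-I\le\max\Big\{0,\ \frac{5t}{4y}-2(1-t^2)\Big\}\le\frac{15}{16}<\frac1h .$$

Next, $\bar m\ge\sigma'(b+y)$ gives $I\le\sigma'(b-y)-\bar m/4$. If $b\ge y$, then $I<1\le\langle b/a\rangle/h$. Otherwise let $z=y-b\in(0,y]$. Then $\bar m\ge\tanh(z)/y\ge\sigma'(z)\,z/y$, so

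$$I\le1-\frac z{4y}<1-\frac z{10y}=\frac{1+b/(3a)}{h^2}\le\frac{\langle b/a\rangle}h .$$

The last step is the Cauchy–Schwarz inequality. This proves (3).

*Step 2: Two steep neurons.* Fix $k$ and substitute $a=\alpha/\varepsilon^2$ and $z_k=\varepsilon\beta$, where $\alpha>0$. Then $ar_k=\varepsilon\alpha\exp(\rho_k)$ and $\|(a,b)\|=a\langle c_k-\varepsilon^3\beta/\alpha\rangle$. The other pair contributes $-\nu_k$ to $F$, up to a term that is exponentially small with all its derivatives. From $\sigma'(z)=1-z^2+O(z^4)$ we get

$$\frac F{\|(a,b)\|}=\frac{q_k-\varepsilon^2G_k(\alpha,\beta)}{\langle c_k\rangle}+O(\varepsilon^3),\qquad G_k=q_k\beta^2+\frac{q_k}3\exp(2\rho_k)\,\alpha^2+\frac{\nu_k}\alpha .$$

Here and below, $O(\varepsilon^n)$ denotes $\varepsilon^n$ times a function that is smooth in all variables up to $\varepsilon=0$. These expansions may therefore be differentiated.

The function $G_k$ has compact sublevel sets in $\{\alpha>0\}$. Its unique minimizer is nondegenerate and is given by

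$$\beta=0,\qquad\alpha=\alpha_k:=\big(3\nu_k/(2q_k)\big)^{1/3}\exp(-2\rho_k/3).$$

The minimum $G_k^*$ depends only on $(q_k,\rho_k,\nu_k)$, and $\partial G_k^*/\partial\nu_k=1/\alpha_k$. For $(\varepsilon,\xi)$ near $(0,\xi_0)$, the implicit function theorem gives a locally unique critical point $(\alpha_k,0)+O(\varepsilon)$ of the quotient. It is a nondegenerate local maximum. Call the corresponding neuron $\kappa_k=(1,\vartheta_k)$. Its value is

$$H_k=\frac{q_k-\varepsilon^2G_k^*}{\langle c_k\rangle}+O(\varepsilon^3).\tag{4}$$

*Step 3: No other neuron is active for $(\varepsilon,\xi)$ near $(0,\xi_0)$.* Take any sequence $(\varepsilon,\xi)\to(0,\xi_0)$ with $\varepsilon>0$, and an active neuron for each term. By (4), $H\ge1-o(1)$. Since $\sigma$ and $\sigma'$ are Lipschitz and $\sigma(0)=0$, we have $(F-F_0)/\|(a,b)\|\to0$ uniformly on each strip $0\le a\le a_0$. By (3), the active neurons eventually have $\varsigma>0$, and $a\to\infty$.

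Pass to a subsequence along which one pair, with index $l$, has distance at least $1/4$ from $-b/a$. Let $k$ be the other index. Then $m_l\le4\exp(-a/2)$ and $F/a=q_km_k+o(1)$. Since $\|(a,b)\|\ge a$, the means $m_k$ stay away from $0$. So $z_k$ and $ar_k$ are bounded. It follows that $\|(a,b)\|/a\to h$, hence $m_k\to1$, and hence $z_k\to0$ and $ar_k\to0$. Therefore

$$m_k=1-(1+o(1))\big(z_k^2+\tfrac13a^2r_k^2\big),\qquad P_1\bar\sigma_1+P_2\bar\sigma_2=-\nu_k+o(1),$$

and $\|(a,b)\|/a=\langle c_k\rangle+o(1/a)$. In the variables of Step 2, this gives

$$H=\frac{q_k-(1+o(1))\,\varepsilon^2G_k(\alpha,\beta)}{\langle c_k\rangle}.$$

As $H\ge H_k$, we obtain $G_k(\alpha,\beta)\le G_k^*+o(1)$. Thus $(\alpha,\beta)\to(\alpha_k(\xi_0),0)$. By local uniqueness, the active neuron is eventually $\kappa_k$.

*Step 4: Properties (a)–(c).* By (4),

$$\vec H_k=\frac1{\langle c_k\rangle}\partial_{\rho_k}+\frac{q_kc_k}{\langle c_k\rangle^3}\partial_{P_k}+O(\varepsilon^2).$$

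Denote the leading term by $\vec H_k^0$. The Poisson bracket of $q_1/\langle c_1\rangle$ and $q_2/\langle c_2\rangle$ vanishes, so

$$\frac\psi{\varepsilon^2}=\vec H_1^0\frac{G_2^*}{\langle c_2\rangle}-\vec H_2^0\frac{G_1^*}{\langle c_1\rangle}+O(\varepsilon)=\frac{q_1c_1}{\langle c_1\rangle^3\langle c_2\rangle\alpha_2}+\frac{q_2c_2}{\langle c_2\rangle^3\langle c_1\rangle\alpha_1}+O(\varepsilon).$$

We first compute at $\varepsilon=0$ on the set $\mathcal A=\{c_2=-c_1=1/3,\ q_1=q_2=h\}$. With $\delta=1/\sqrt{10}$, we have there

$$h\vec H_1=\partial_{\rho_1}-\delta\,\partial_{\nu_2},\qquad h\vec H_2=\partial_{\rho_2}-\delta\,\partial_{\nu_1}.$$

Both fields are tangent to $\mathcal A$. On $\mathcal A$, the function $\psi/\varepsilon^2$ is a smooth positive multiple of

$$\chi=3\log(\alpha_2/\alpha_1)=2\rho_1-2\rho_2+\log(\nu_2/\nu_1).$$

At $\xi_0$ we have $\chi=0$ and $\delta/\nu_k=4/25$. So near $\xi_0$,

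$$h\vec H_1\chi=2-\delta/\nu_2>0,\qquad h\vec H_2\chi=-(2-\delta/\nu_1)<0 .$$

This gives the inequalities in (b) near $(0,\xi_0)$. It also shows that $\mu_k$, $Z$ and $\Gamma$ are smooth up to $\varepsilon=0$.

At $\varepsilon=0$, the field $Z$ is tangent to $\mathcal A\cap\{\chi=0\}$. On this set the quotient $\|\vartheta_2\|/\|\vartheta_1\|$ equals $1$, and with a normalizing factor $K>0$,

$$\mu_1=\frac K{2-\delta/\nu_2},\qquad\mu_2=\frac K{2-\delta/\nu_1},\qquad\Gamma=\frac{2-\delta/\nu_1}{2-\delta/\nu_2}.$$

Since $hZ\nu_1=-\delta\mu_2$ and $hZ\nu_2=-\delta\mu_1$, we find

$$hZ\log\Gamma=K\delta^2\Big(\frac1{(2\nu_2-\delta)^2}-\frac1{(2\nu_1-\delta)^2}\Big).\tag{5}$$

For later use put $v_k=\alpha_k\exp(\rho_k)$. On the same set, near $\xi_0$,

$$3hZ\log v_k=\mu_k-\mu_{3-k}\,\delta/\nu_k>0.\tag{6}$$

Choose $\xi_1\in\mathcal A$ close to $\xi_0$ with $\chi=0$ and $\nu_1\ne\nu_2$. Then (5) is nonzero at $\xi_1$. At $(0,\xi_1)$, the Jacobian of $(H_1,H_2,\psi/\varepsilon^2)$ with respect to $(q_1,q_2,\rho_1)$ is triangular and invertible. So there are points $\xi(\varepsilon)\to\xi_1$ with $H_1=H_2=1$ and $\psi=0$.

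The vectors $\|\vartheta_k\|f_k$ tend to $(0,0,1,1)$ and $(-1,-1,0,0)$, so they are independent for small $\varepsilon$. Thus (a)–(c) hold at $\xi(\varepsilon)$ for all small $\varepsilon>0$.

*Step 5: General $d$ and $N$.* Place the four samples and their costates on the first coordinate axis. Add $N-4$ further distinct samples on this axis, with zero costates. Then

$$\Lambda^\top f_{(e,\theta)}=e^{(1)}F(a^{(1)},b)/\|\theta\|,$$

where the superscript denotes the first component. So the same two neurons are the only active ones, and they are nondegenerate maxima. The implicit function theorem and compactness give (a).

The fields $\vec H_k$ are tangent to the set of points $\zeta$ of this special form, and they move the first four samples and costates as before. Hence (b) and (c) persist, and $V$ does not depend on the added samples. We now choose these samples so that (d) holds.

*Step 6: Property (d).* Regard $V(s,x)$ and $y_k(s,x)=\vartheta_k(s)^\top\hat x$ as scalar functions of $x\in\mathbb R$. The first components of the $\eta_j$ satisfy $\eta'=-V_x\eta$, and the other components are constant. Define two spaces of real-analytic functions of $x$, with $k\in\{1,2\}$ and $n\ge0$:

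$$E_1=\operatorname{span}\big\{(\partial_s+V\partial_x-V_x)^ng\,\big|_{s=0}:\ g=\sigma'(y_k)\text{ or }g=y_k\sigma'(y_k)\big\},$$

$$E_2=\operatorname{span}\big\{(\partial_s+V\partial_x)^n\sigma(y_k)\,\big|_{s=0}\big\}.$$

Differentiate (2) repeatedly at $s=0$. This shows that $\sum_j\eta_j^{(1)}g(x_j)=0$ for $g\in E_1$, and $\sum_j\eta_j^{(i)}g(x_j)=0$ for $g\in E_2$ and $i\ge2$. So (d) holds if evaluation at the $N$ samples maps both spaces onto $\mathbb R^N$.

Consider the first four samples as $\varepsilon\to0$. The values of $\sigma'(y_1)$ and $\varepsilon^{-1}y_1\sigma'(y_1)$ tend to $(1,1,0,0)$ and $v_1(-1,1,0,0)$. The values of $\sigma(y_1)$ and $\varepsilon^{-1}(\partial_s+V\partial_x)\sigma(y_1)$ tend to $(0,0,1,1)$ and $(Zv_1)(-1,1,0,0)$. For $k=2$ the two pairs exchange roles, up to signs. By (6), both evaluation maps have rank four for small $\varepsilon$. Fix such an $\varepsilon$.

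Both spaces have infinite dimension. Indeed, all the functions involved are meromorphic in $x$. At the complex point where $y_1(s,x)=\mathrm i\pi/2$, the function $\sigma(y_2)$ is regular, because $y_1$ and $y_2$ have different real zeros. So $V$ has a simple pole there. Suppose that $g$ has a pole of order $n$ at this point. Then $\partial_sg$ has order at most $n+1$. The term $Vg_x$ has order $n+2$ if $n\ge1$, and $Vg_x-V_xg$ has order $n+2$ if $n\ge2$. Starting from $\sigma(y_1)$ and $\sigma'(y_1)$, we obtain poles of unbounded order in $E_2$ and $E_1$.

Now add the samples one at a time. Each space contains a nonzero function that vanishes at all samples chosen so far. Choose the next sample outside the discrete zero sets of these two functions. Both ranks then increase by one. This proves (d). □

The next lemma shows that the curve $\bar X$ is globally shortest, and that the need to mix two neurons survives perturbations of the data.

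**Lemma 3.** *Let $\zeta_*$ be a mixing point. For all small $\ell>0$, the pair $(X_*,\bar X(\ell))$ has an open neighborhood $\mathcal O$ with the following property. Every extremal over a shortest path with endpoints in $\mathcal O$ stays in $U$ and is an integral curve of $Z$ on an interval of positive length.*

**Proof of Lemma 3.** *Step 1: A calibration.* All constructions in this step are local at $\zeta_*$. Since $\vec\phi\,\psi>0$, the set $M=\{\phi=\psi=0\}$ is a symplectic submanifold of codimension two. The field $Z=\vec H_1-\mu_2\vec\phi$ is tangent to $M$, and $\vec\phi$ is skew-orthogonal to $M$. So $Z|_M$ is the Hamiltonian field of $H_1|_M$. It does not vanish.

At $\zeta_*$, the vectors $\vec H_1,\vec H_2$ are skew-orthogonal because $\psi=0$, and their $X$-components are independent. So they lie in the graph $\mathcal G$ of a symmetric matrix. This graph is a Lagrangian subspace, hence $dH_1$ and $dH_2$ vanish on it. It follows that $\mathcal G_0=\mathcal G\cap\ker d\psi$ is a Lagrangian subspace of $T_{\zeta_*}M$.

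Choose Darboux coordinates on $M$, centered at $\zeta_*$, with $H_1-1$ as one coordinate [16, §43]. In these coordinates, the linear space $\mathcal G_0$ defines a Lagrangian submanifold $L_0$ of $M$ on which $H_1=1$. Consequently $Z$ is tangent to $L_0$.

Let $L$ be swept out from $L_0$ by the flow of $\vec\phi$, for small times of both signs. This field is not tangent to $L_0$, and $\phi=0$ on $L_0$. So $L$ is Lagrangian in the whole phase space, and $\phi=0$ on $L$. Since $T_{\zeta_*}L=\mathcal G$, the manifold $L$ is the graph of $\nabla S$ for a smooth function $S$ near $X_*$.

On $L$ we have $H=H_1$, $\vec\phi H_1=-\psi$ and $\vec\phi\,\psi>0$. Along each flow line, $H$ therefore has a strict maximum on $L_0$. Thus

$$H(X,\nabla S(X))\le1,\tag{7}$$

with equality exactly on the projection $\Sigma$ of $L_0$. This is a hypersurface. The projection $f_1-f_2$ of $\vec\phi$ is transversal to it.

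*Step 2: Uniqueness of the shortest path.* Take $\ell$ so small that all paths from $X_*$ of duration at most $\ell$ stay in the domain of $S$. The curve $\bar\zeta$ lies in $L_0$ and $\bar\Lambda^\top\bar X'=1$, so $S(\bar X(\ell))-S(X_*)=\ell$.

By (7), every path from $X_*$ to $\bar X(\ell)$ of duration at most $\ell$ has duration exactly $\ell$ and satisfies $\nabla S^\top X'=1$ almost everywhere. It therefore stays in $\Sigma$, and its velocity lies on the segment between $f_1$ and $f_2$, evaluated at $(X,\nabla S(X))$. The only vector on this segment that is tangent to $\Sigma$ is $\mu_1f_1+\mu_2f_2$. So the path solves the same smooth ODE as $\bar X$, and equals $\bar X$.

*Step 3: Uniqueness of the lift.* Let $(\bar X,\Lambda)$ be any extremal over $\bar X$. Since $\bar\Lambda^\top\bar X'=1$, every neuron with positive weight in (1) is also active at $\bar\zeta$. By (a), these neurons are $\kappa_1(\bar\zeta)$ and $\kappa_2(\bar\zeta)$, with the weights $\mu_1,\mu_2>0$. So $\Lambda$ and $\bar\Lambda$ both solve the linear equation in (d), and both neurons are active for both costates.

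The first-order conditions for an active neuron at the level $H=1$ are

$$\sum_j\lambda_j\sigma(\vartheta_k^\top\hat x_j)=\|\vartheta_k\|e_k,\qquad\sum_j(e_k^\top\lambda_j)\,\sigma'(\vartheta_k^\top\hat x_j)\,\hat x_j=\frac{\vartheta_k}{\|\vartheta_k\|}.$$

Hence $\Lambda-\bar\Lambda$ satisfies (2), and (d) gives $\Lambda=\bar\Lambda$.

*Step 4: Perturbation of the endpoints.* Let $\zeta_n$ be extremals over shortest paths whose endpoints tend to $(X_*,\bar X(\ell))$. By Lemma 1, the durations tend to $\ell$. By Lemma 1 and Steps 2 and 3, $\zeta_n\to\bar\zeta$ uniformly after linear rescaling of the intervals. For large $n$, the curve $\zeta_n$ thus stays in $U$, and $\zeta_n'$ is a convex combination of $\vec H_1$ and $\vec H_2$. In particular $\phi'=\psi$ along $\zeta_n$.

Suppose that $\phi(\zeta_n)$ has at most one zero for infinitely many $n$. Then $\zeta_n$ follows a single field $\vec H_k$ on the first or the second half of its interval. In the limit so does $\bar\zeta$, which contradicts $\mu_1,\mu_2>0$. Hence there are two zeros for all large $n$.

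Where $\phi>0$ we have $\phi''=\vec H_1\psi>0$, and where $\phi<0$ we have $\phi''=\vec H_2\psi<0$. So $\phi$ has no positive maximum and no negative minimum between the two zeros, and it vanishes there. Then $\psi=\psi'=0$ on this interval, which forces $\zeta_n'=Z(\zeta_n)$. Since the sequence was arbitrary, the lemma follows. □

We can now return to the training problem.

**Proof of Theorem 1.** Take a mixing point, and a closed ball of radius $3r$ around $X_*$ that lies in $\Omega$. Let $C$ be the constant of Lemma 1 for this ball. In Lemma 3, take $\ell$ and $\mathcal O$ so small that for all data in $\mathcal O$, the points $X_0\neq X_T$ lie within distance $r$ of $X_*$, and

$$D:=D(X_0,X_T)\le\tau\inf_{U,\,k}\|\vartheta_k\|^2.\tag{8}$$

*Step 1: The value $D$ can be approached.* Take an extremal over a shortest path. It stays in $U$, so $X'=\pi_1f_1+\pi_2f_2$ with measurable convex weights $\pi_k$. Introduce a new time by

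$$\frac{dt}{ds}=\frac1p\sum_k\frac{\pi_k}{\|\vartheta_k\|^2}.$$

By (8), the path ends at a time $t_1\le\tau/p\le t_0$. With convex weights $\tilde\pi_k$ proportional to $\pi_k/\|\vartheta_k\|^2$, we have

$$\frac{dX}{dt}=\sum_k\tilde\pi_k\,p\|\vartheta_k\|^2f_k,\qquad\int_0^{t_1}\sum_k\tilde\pi_k\,p\|\vartheta_k\|^2\,dt=D .$$

Let $u^{(k)}(t)$ consist of $p$ copies of the neuron $(w,\theta)=(\|\vartheta_k\|e_k,\vartheta_k)$. It generates the field $p\|\vartheta_k\|^2f_{\kappa_k}$ at the cost rate $p\|\vartheta_k\|^2$.

Choose subsets of $[0,t_1]$ whose indicator functions converge weakly-$*$ to $\tilde\pi_1$. Let $u_n=u^{(1)}$ on the $n$-th set, $u_n=u^{(2)}$ on the rest of $[0,t_1]$, and $u_n=0$ afterwards. Then $R(u_n)\to D$, and Gronwall's lemma gives $X_n(t_1)\to X_T$. The states are constant after $t_1$, so $J(u_n)\to D$.

*Step 2: Every control that steers $X_0$ to $X_T$ has $R(u)>D$.* For any control put

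$$s(t)=\int_0^t\sum_i\|w_i\|\,\|\theta_i\|\ \le R(u).$$

Since $X'(t)\in s'(t)B(X(t))$, the state becomes a path when it is parametrized by $s$. Hence

$$D(X_0,X(t))\le s(t)\le R(u).\tag{9}$$

Suppose that the state reaches $X_T$ and $R(u)=D$. Then this path is shortest, and $\|w_i\|=\|\theta_i\|$ almost everywhere. The absolutely continuous function $s$ maps null sets, and the set $\{s'=0\}$, to null sets. So for almost every $s$,

$$\frac{dX}{ds}=\sum_{i:\,\theta_i\ne0}\frac{\|\theta_i\|^2}{\sum_l\|\theta_l\|^2}\,f_{(w_i/\|w_i\|,\,\theta_i)}(X).$$

Let $\zeta=(X,\Lambda)$ be an extremal over the path. Since $\Lambda^\top dX/ds=1$, all neurons in this sum are active. Let $n_k$ be the number of those that equal $\kappa_k(\zeta)$.

On the interval from Lemma 3 we also have $dX/ds=\mu_1f_1+\mu_2f_2$. Comparing coefficients gives $n_1,n_2\ge1$ and

$$\Gamma(\zeta(s))=n_1/n_2\in\mathbb Q$$

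for almost every $s$ in that interval. But by (c), the function $\Gamma(\zeta(s))$ is strictly monotone there, so it is rational only on a countable set. This is a contradiction.

*Step 3: Conclusion.* For every $Y\in\mathbb R^{dN}$,

$$D\le D(X_0,Y)+C|Y-X_T|.$$

Inside the ball of radius $3r$, this is the triangle inequality. Outside it, we use $|Y-X_T|\ge2r\ge\|X_0-X_T\|$. We also use the embedding inequality [1, Lemma 1],

$$\max_{t\in[t_0,T]}|X(t)-X_T|\le\Big(1+\frac1{T-t_0}\Big)Q(u).\tag{10}$$

With $Y=X(t_0)$ and (9), these inequalities give

$$J(u)\ge D+\Big[\gamma-C\Big(1+\frac1{T-t_0}\Big)\Big]Q(u).$$

By Step 1, $\inf J=D$. A minimizer would have $Q=0$ and $R=D$, which Step 2 excludes. This proves assertion 1.

Along a minimizing sequence we have $Q(u_n)\to0$, so (10) gives the convergence of the states on $[t_0,T]$. Suppose that a subsequence of the controls converges almost everywhere to $u$. The states are bounded in $H^1$, so a further subsequence converges uniformly. Their derivatives then converge almost everywhere and in $L^1$. Hence the limit is the state of $u$, and it reaches $X_T$. Fatou's lemma gives $R(u)\le D$, contradicting Step 2. This proves assertion 2.

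Finally, let $u$ minimize $\gamma\|X(T)-X_T\|^2+R(u)$, and put $Y=X(T)$. Step 1, with $T$ in place of $t_0$, gives $\gamma\|Y-X_T\|^2\le D$. So $(X_0,Y)\in\mathcal O$ once $\gamma$ exceeds a bound that is independent of $p$ and $T$. Step 1 for the data $(X_0,Y)$ and the optimality of $u$ then give $R(u)\le D(X_0,Y)$. This contradicts Step 2 for these data. □

## 3. Existence of Solutions of $\mathbf P(T,\gamma)$ for One and Two Samples

For a single sample, the obstruction of Section 2 does not occur.

**Theorem 2.** *Let $N=1$, and let $\sigma$ be tanh or the logistic function. Then $\mathbf P(T,\gamma)$ has a solution for all $d$, $p$, $t_0$, $T$, $\gamma$ and all data.*

With a second sample, existence can already fail.

**Theorem 3.** *Let $\sigma$ be the logistic function, $d=1$ and $N=2$. Let $X_0=(-r_0,r_0)$ and $X_T=(-r_1,r_1)$ with positive $r_0\ne r_1$. Fix $p$, $t_0$ and $T$. For all sufficiently large $\gamma$, problem $\mathbf P(T,\gamma)$ has a solution if and only if $p$ is even.*

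Both proofs use the following special case of a theorem of Ioffe [17].

**Lemma 4.** *Let $\Phi(x,v)\ge0$ be lower semicontinuous, and convex in $v$. If $x_n\to x$ weakly in $H^1(0,T)$, then $\int_0^T\Phi(x,x')\,dt\le\liminf\int_0^T\Phi(x_n,x_n')\,dt$.*

**Proof of Theorem 2.** Put $g(y)=\sigma(\sqrt y)^2$ for $y\ge0$. For $z>0$, the derivative $g'(z^2)=\sigma'(z)\cdot\sigma(z)/z$ is a product of two positive, strictly decreasing functions. So $g$ is increasing and strictly concave. Define

$$\mathcal L(\beta,v)=\min_{y\ge0}\Big\{\frac{\|v\|^2}{2p\,g(\beta y)}+\frac{py}2\Big\},\tag{11}$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. The expression in braces is lower semicontinuous, coercive in $y$, and jointly convex in $(v,y)$. So $\mathcal L$ is lower semicontinuous, and convex in $v$.

Let $v=\sum_i\sigma(\theta_i^\top\hat x)w_i$ and $y=\frac1p\sum_i\|\theta_i\|^2$. Since $|\sigma(z)|\le\sigma(|z|)$, the Cauchy–Schwarz and Jensen inequalities give

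$$\|v\|^2\le\|W\|^2\sum_ig(\|\hat x\|^2\|\theta_i\|^2)\le p\,\|W\|^2g(\|\hat x\|^2y).$$

Hence $\frac12\|u\|^2\ge\mathcal L(\|\hat x\|^2,v)$. Conversely, given $x$ and $v$, take a minimizing $y$ in (11) for $\beta=\|\hat x\|^2$ and put

$$\theta_i=\sqrt y\,\hat x/\|\hat x\|,\qquad w_i=v/\big(p\,\sigma(\sqrt y\,\|\hat x\|)\big).$$

This control produces the velocity $v$ at the cost $\mathcal L(\|\hat x\|^2,v)$. The minimizing $y$ can be selected measurably.

So $\mathbf P(T,\gamma)$ is equivalent to minimizing $\int_0^T\mathcal L(\|\hat x\|^2,x')\,dt+\gamma Q$ over curves with the given initial value. Since $g\le1$, minimizing sequences are bounded in $H^1$. Lemma 4 and the weak lower semicontinuity of $Q$ give a minimizer. □

**Proof of Theorem 3.** Let $\tilde\sigma(z)=\sigma(z)-\frac12=\frac12\tanh(z/2)$. Define $\tilde g$ and $\tilde{\mathcal L}$ as above, with $\tilde\sigma$ in place of $\sigma$.

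*Step 1: A lower bound.* Write the state as $(c-r,c+r)$, where $r>0$. Then $r'=\sum_iw_is_i$ with

$$s_i=\frac{\sinh(a_ir)}{2\big(\cosh(a_ic+b_i)+\cosh(a_ir)\big)}.$$

Consequently

$$(r')^2\le\|W\|^2\sum_is_i^2\le\|W\|^2\sum_i\tilde g(r^2a_i^2)\le p\,\|W\|^2\,\tilde g\big(r^2\|A\|^2/p\big).\tag{12}$$

So $\frac12\|u\|^2\ge\tilde{\mathcal L}(r^2,r')+\frac12\|b\|^2$, and

$$J(u)\ge\tilde J(r):=\int_0^T\tilde{\mathcal L}(r^2,r')\,dt+2\gamma\,\tilde Q(r),\qquad\tilde Q(r)=\int_{t_0}^T|r-r_1|+|r'|\,dt .$$

*Step 2: The reduced problem.* From $\tilde g(y)\le\min\{1/4,\,y/16\}$ we get

$$\tilde{\mathcal L}(r^2,r')\ge\max\{2(r')^2/p,\ 4|r'|/r\}.$$

So among positive curves with $r(0)=r_0$, sublevel sets of $\tilde J$ are bounded in $H^1$ and bounded away from $0$. By Lemma 4 there is a minimizer $r_*$.

Comparison with a fixed curve that equals $r_1$ on $[t_0,T]$ bounds $\tilde J(r_*)$ independently of $\gamma$. Hence $r_*$ has positive upper and lower bounds that are independent of $\gamma$. As in (10), we have

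$$\Delta:=|r_*(t_0)-r_1|=O(\tilde Q(r_*))=O(1/\gamma).$$

Put $k=(r_1-r_0)/(r_*(t_0)-r_0)=1+O(\Delta)$. Let $\hat r=r_0+k(r_*-r_0)$ on $[0,t_0]$ and $\hat r=r_1$ afterwards. Rescaling $y$ in (11) gives, on $[0,t_0]$,

$$\tilde{\mathcal L}(\hat r^2,\hat r')\le\max\{k^2,r_*^2/\hat r^2\}\,\tilde{\mathcal L}(r_*^2,r_*').$$

So $0\le\tilde J(\hat r)-\tilde J(r_*)\le O(\Delta)-2\gamma\tilde Q(r_*)$. For large $\gamma$ this forces $\tilde Q(r_*)=0$.

*Step 3: The lower bound is the infimum.* As in the proof of Theorem 2, there are $w,a\in L^2(0,T)$, vanishing after $t_0$, with

$$r_*'=pw\,\tilde\sigma(ar_*),\qquad\frac p2\int_0^T(w^2+a^2)\,dt=\tilde J(r_*).$$

For signs $\epsilon_i(t)\in\{\pm1\}$, the neurons $(w_i,a_i,b_i)=(\epsilon_iw,\epsilon_ia,0)$ have this cost and generate

$$x'=pw\,\tilde\sigma(ax)+\frac w2\sum_i\epsilon_i .$$

If $p$ is even, choose $\sum_i\epsilon_i=0$. The state is $(-r_*,r_*)$, and the control is optimal.

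If $p$ is odd, choose $\sum_i\epsilon_i=\operatorname{sign}\sin(nt)$. By Gronwall's lemma, the states converge uniformly to $(-r_*,r_*)$ as $n\to\infty$. They are constant after $t_0$. So again $\inf J=\tilde J(r_*)$.

*Step 4: Non-attainment for odd $p$.* For a minimizer, the set $E=\{r'\ne0\}$ has positive measure, since $r(t_0)=r_1\neq r_0$. Almost everywhere on $E$ we must have $b=0$ and equality throughout (12).

By strict concavity, the last equality makes all $|a_i|$ equal and nonzero. The middle one then gives $c=0$. The first one makes all $|w_i|$ equal and nonzero. Since $c=0$ almost everywhere on $E$, also $c'=0$ almost everywhere on $E$. But there $c'=\frac12\sum_iw_i$, and an odd number of nonzero real numbers of equal modulus cannot sum to zero. □

## 4. Discussion

Weight decay bounds the parameters of a tanh neural ODE, but at no width does it guarantee that optimal parameters exist. On the data of Theorem 1, optimality fixes the size of every nonzero neuron. A layer can then adjust the proportion of two vector fields only through the numbers of their copies, whereas the required proportion varies continuously.

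Nearly optimal networks compensate by oscillating in depth. By Theorem 1 and Helly's selection theorem, the total variation of the parameters tends to infinity along every minimizing sequence. The finite-time turnpike property survives in the limit along these sequences. Some modification of the problem, such as the additional regularization anticipated in [1], is therefore needed for general training sets, although by Theorem 2 it is not needed for one sample.

Theorem 1 also bears on the compromise between depth and parameter size discussed in [1]. On $\mathcal O$ this compromise ends at a finite depth: once $p\,t_0\ge\tau$, neither more depth nor more width lowers the infimum.

Our open set lies near configurations with two narrow pairs of samples, and we do not know how frequent non-existence is among typical data. For tanh, the cases $N=2$ and $N=3$ are not covered. We also leave open which sets of widths, besides all, none and the even ones, can occur as the set of widths that admit a solution.
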